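# How Good a Bound Can the Markov Decision Embedding of the Metric Traveling Salesman Problem Give?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we determine, up to logarithmic factors, the best worst-case guarantee that the method of Filar and Krass [8] can give for the Traveling Salesman Problem (TSP) with symmetric metric distances. Their linear program rests on two choices: a perturbed law of motion, and additional constraints on the state-action frequencies. They note that both differ from Derman's [4], whose perturbation would not serve their purpose. We ask whether any other choices would give a better relaxation.

We allow every law of motion and all convex additional constraints that the tours satisfy, provided they are fixed before the distances are known. The objective is scaled by the largest frequency occurring in a tour, so that it bounds the length of every tour from below. The number of constraints is unlimited. We count only their *rank* $k$, the number of independent linear functions on which they depend. For $N$ cities and $3N\le k\le N^2$, the best possible worst-case ratio of the optimal tour length to the bound lies between constant multiples of

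$$\frac{N^2}{k\ln^2N}\qquad\text{and}\qquad\frac{N^2\ln N}{k}.$$

The program of [8] has rank at most $3N$. Its ratio tends to infinity as its parameter $\epsilon$ tends to $0$, but is at most $11N$ at $\epsilon=1/N$. At that value it is therefore within a factor $O(\ln^2N)$ of the best relaxation of rank $O(N)$, whatever law of motion the latter uses.

Earlier work bears on these results as follows.

- Feinberg [7] studied a discounted embedding, and Eshragh and Filar [5] strengthened it by "wedge" constraints. The extreme points and bases of the resulting polytopes are analyzed in [6] and [12]. Each of these papers treats a fixed law of motion. We know of no earlier approximation guarantee for the program of [8], nor of a limitation valid for all laws.
- Lower bounds on extended formulations, such as [9], count inequalities. They do not apply here, since our relaxations may have any number of inequalities.
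- Auza and Lee [2] showed that $\Omega(N)$ linear measurements are needed to certify that a weighted cycle is connected; see also [1]. Lemma 2.2 is close to their duality argument. In their setting the weights are prescribed. Here the law of motion assigns its own weights to each tour, and the lower bound must withstand every such assignment.

## 2. Definitions and Preliminaries

The states are the cities $E=\{1,\dots,N\}$, where $N\ge5$. An *arc* is a pair $e=(i,a)$ of distinct cities, read as action $a$ in state $i$. A *law of motion* $p$ gives, for each arc, a probability distribution $(p_{iaj})_{j\in E}$ of the next state. Let $X(p)$ be the polytope defined by

$$\begin{aligned}
&(C1)\quad \sum_a x_{ja}=\sum_{i,a}p_{iaj}\,x_{ia},\qquad j\in E,\\
&(C2)\quad \sum_{i,a}x_{ia}=1,\\
&(C3)\quad x\ge0 .
\end{aligned}$$

We write $x_i=\sum_a x_{ia}$ and $x(F)=\sum_{e\in F}x_e$.

A tour $f$, regarded as a deterministic policy, induces a Markov chain. Placing an invariant distribution of this chain on the arcs of $f$ gives a point $x(f)\in X(p)$. If there are several invariant distributions, we fix one. Let $\omega$ be the largest entry of any of the vectors $x(f)$.

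A *relaxation* is a set

$$G=\{x\in X(p)\mid Lx\in K\}$$

that contains every $x(f)$, where $L$ is a matrix and $K$ is convex. Let $W$ be the span of the rows of $L$ and the coefficient vectors of (C1) and (C2). The *rank* of $G$ is $\dim W$. By (C2), $W$ contains the all-ones vector $\mathbf 1$.

A *metric* is a vector $c$ with $c_{ia}=c_{ai}\ge0$ that satisfies the triangle inequality. Let $\mathrm{OPT}(c)$ be the length of a shortest tour, and put

$$\mathrm{LB}(c)=\frac1\omega\,\inf_{x\in G}c\cdot x .$$

Since $c\cdot x(f)$ is at most $\omega$ times the length of $f$, we have $\mathrm{LB}(c)\le\mathrm{OPT}(c)$. The *ratio* $\rho(G)\in[1,\infty]$ is the supremum of $\mathrm{OPT}(c)/\mathrm{LB}(c)$ over nonzero metrics. Forbidding zero distances would not change it, because a small constant can be added to all distances.

For a nonempty proper subset $S$ of $E$, let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$, and let $\delta(S)$ be their union. The indicator vector of $\delta(S)$ is a metric, denoted by $c^S$. Define

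$$\gamma(G)=\min_S\ \mathrm{LB}(c^S).$$

The next two lemmas are standard in substance.

**Lemma 2.1** *Every relaxation satisfies $2/\gamma(G)\le\rho(G)\le4/\gamma(G)$.*

**Proof:** The first inequality holds because $\mathrm{OPT}(c^S)=2$.

For the second, take a metric $c$ and a point $x\in G$. Let $q(\tau)$ be the number of components of the graph joining cities at distance at most $\tau$. If $q(\tau)\ge2$, each component $S$ has $x(\delta(S))\ge\gamma(G)\omega$, and an arc is counted for at most two components. Hence the arcs longer than $\tau$ carry at least $\gamma(G)\omega(q(\tau)-1)/2$.

Integrate over $\tau\ge0$. The integral of $q(\tau)-1$ is the length of a minimum spanning tree, which is at least $\mathrm{OPT}(c)/2$. Thus $c\cdot x\ge\gamma(G)\,\omega\,\mathrm{OPT}(c)/4$. □

**Lemma 2.2** *For every nonempty proper subset $S$ of $E$ there is $w\in W$ such that $w\le c^S$ and $w\cdot x(f)\ge\gamma(G)\omega$ for all tours $f$.*

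**Proof:** Let the rows of $M$ form a basis of $W$. Minimize $c^S\cdot x$ over $x\ge0$ and probability vectors $\pi$ on the tours, subject to

$$Mx=\sum_f\pi_f\,Mx(f).$$

This program is feasible. Since $K$ is convex, every feasible $x$ lies in $G$, so the optimal value is at least $\gamma(G)\omega$. The dual program maximizes $\min_f u^TMx(f)$ subject to $M^Tu\le c^S$. Take $w=M^Tu$ for an optimal $u$. □

We call such a $w$ a *certificate* for $S$.

## 3. The $\epsilon$-Perturbed Embedding and a Refinement

Fix $\epsilon\in(0,1)$ and put $\beta=1-\epsilon$. In the law of motion of [8], an action taken in city $1$ is always obeyed. Elsewhere it is obeyed with probability $\beta$, and the process moves to city $1$ with probability $\epsilon$.

By [8, Lemma 3.2], the frequencies along any tour, starting from city $1$, are

$$\omega,\ \omega,\ \omega\beta,\ \dots,\ \omega\beta^{N-2}.$$

Write $b=\omega\beta^{N-2}$. The relaxation $G(\epsilon)$ of [8] adds the constraints

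$$(C4)\quad\sum_a x_{ia}\ge b,\quad i\in E;\qquad\qquad(C5)\quad\sum_i x_{ia}\ge b,\quad a\in E.$$

The equations (C1) sum to zero, and (C2) is the sum of the row sums. So $G(\epsilon)$ has rank at most $3N$.

**Proposition 3.1** *For every $\epsilon\in(0,1)$,*

$$\frac{1}{\epsilon\beta^{N-4}}\le\rho(G(\epsilon))\le\frac{4}{\epsilon\beta^{N-2}}.$$

*The lower bound persists if any further constraints on row and column sums, satisfied by all tours, are added.*

**Proof:** Let $x\in G(\epsilon)$, and let $S$ be a nonempty set with $1\notin S$. Summing (C1) over $j\in S$ gives

$$\sum_{j\in S}x_j\le\beta\sum_{i\in S}x_i+x(\delta^-(S)).$$

With (C4), this yields

$$x(\delta^-(S))\ge\epsilon\,|S|\,b.\tag{3.1}$$

Every cut has a side that avoids city $1$. Hence $\gamma(G(\epsilon))\ge\epsilon\beta^{N-2}$, and Lemma 2.1 gives the upper bound.

For the lower bound, start from $x(f)$ for the tour $1,2,\dots,N$. Move the amount $b$ from the arc $(N-2,N-1)$ to $(N-2,1)$, and the amount $b$ from $(N,1)$ to $(N,N-1)$. The resulting vector $x$ is nonnegative and has the same row and column sums as $x(f)$. Row $1$ is unchanged, so (C1) still holds. For $S=\{N-1,N\}$,

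$$x(\delta(S))=\omega(\beta^{N-4}-\beta^{N-2})\le2\epsilon\beta^{N-4}\omega .$$

Now apply Lemma 2.1. □

**Remark 3.1**

(i) The ratio is at least $1/\epsilon$. It is also at least $N-3$ for every $\epsilon$, since $\epsilon\beta^{N-4}$ is largest at $\epsilon=1/(N-3)$.

(ii) At $\epsilon=1/N$ we have $\beta^{N-2}>4/11$, so $\rho(G(1/N))\le11N$.

(iii) The point constructed above has $x(\delta^+(S))=0$. Thus $G(\epsilon)$ has no finite ratio for asymmetric distances, which is why we consider symmetric ones.

By (3.1), the perturbation is most effective on large sets. Small sets can be treated by a few more linear functions. We use the following result of Kashin, Garnaev and Gluskin, known as the stable null space property; see [11, Chapters 9 and 10].

*There is an absolute constant $C_0$ such that, for each integer $1\le s\le N/2$, some matrix $\Phi$ with $N$ columns and at most $C_0s\ln N$ rows satisfies*

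$$\sum_{a\in S}|z_a|\le\frac13\sum_{a\notin S}|z_a|\qquad\text{whenever }\Phi z=0\text{ and }|S|\le s.\tag{3.2}$$

**Theorem 3.1** *Let $\epsilon=1/N$ and $C_1=C_0+3$. For each integer $1\le s\le N/2$ there is a relaxation $G_s\subseteq G(\epsilon)$ of rank at most $C_1Ns\ln N$ with $\rho(G_s)\le11N/s$.*

**Proof:** Regard $x$ as a square matrix with zero diagonal. Let $Lx$ list its row sums, its column sums, and the image under $\Phi$ of each row. Let $K$ be the convex hull of the vectors $Lx(f)$. The resulting relaxation $G_s$ lies in $G(\epsilon)$ and has the stated rank.

Take $x\in G_s$, and a convex combination $x'$ of the vectors $x(f)$ with $Lx'=Lx$. Let $S$ be nonempty with $1\notin S$. If $|S|>s$, then (3.1) gives $x(\delta(S))\ge sb/N$.

Suppose instead that $|S|\le s$, and fix $i\in S$. The vector with entries $z_a=x'_{ia}-x_{ia}$ satisfies $\Phi z=0$ and $\sum_a z_a=0$. Put $A=\sum_{a\notin S}x_{ia}$ and $A'=\sum_{a\notin S}x'_{ia}$. By (3.2),

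$$A'-A=-\sum_{a\in S}z_a\le\tfrac13(A'+A),$$

so $A\ge A'/2$. Every tour leaves $S$ on an arc of frequency at least $b$. Summing over $i\in S$ therefore gives

$$x(\delta^+(S))\ge\tfrac12\,x'(\delta^+(S))\ge b/2\ge sb/N .$$

Thus $\gamma(G_s)\ge\beta^{N-2}s/N\ge4s/(11N)$, and Lemma 2.1 completes the proof. □

## 4. A Lower Bound for Every Law of Motion

In this section the law of motion is arbitrary, and $G$ has rank at most $k$, where $k\ge N$ is an integer. We shall form a weighted sum of certificates for many disjoint small sets, and find a tour on which this sum is negligible or negative except at two arcs. The unknown frequencies of that tour then matter only through their upper bound $\omega$.

We use four published results.

- *Forster* [10]. If $m\ge k$ vectors in $\mathbb R^k$ are such that any $k$ of them are independent, then an invertible linear map followed by normalization turns them into unit vectors $v_1,\dots,v_m$ with $\sum_l v_lv_l^T=(m/k)I$.
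- *Bonami* [13, Theorem 9.21]. A polynomial $g$ of degree at most two in independent uniform signs satisfies $\|g\|_q\le(q-1)\|g\|_2$ for $q\ge2$.
- *Sauer and Shelah* [15]. If $\mathcal R\subseteq\{\pm1\}^B$ projects onto $\{\pm1\}^T$ for no set $T\subseteq B$ with $|T|>D$, then $|\mathcal R|\le\sum_{j\le D}\binom{|B|}{j}$.
- *Rédei* [14]. A digraph in which every two vertices are joined in at least one direction has a Hamiltonian path.

Group the cities into $n=\lfloor N/2\rfloor$ *stations*. Station $i$ consists of the entry city $2i-1$ and the exit city $2i$. For $i\ne j$, the *link* from station $i$ to station $j$ is the arc $(2i,2j-1)$.

Let $H$ be a graph whose vertices are stations, and let $\sigma$ assign a sign to each vertex. We say that $w$ *realizes* $\sigma$ on $H$ if, for every edge $\{i,j\}$ with $i<j$, the value of $w$ on the link from $i$ to $j$ is positive exactly when $\sigma_i\ne\sigma_j$.

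**Lemma 4.1** *If $H$ has $m\ge30k\ln^2N$ edges, then some $\sigma$ is realized on $H$ by no $w\in W$.*

**Proof:** Suppose that every $\sigma$ is realized. For an edge $e=\{i,j\}$ put $\sigma_e=\sigma_i\sigma_j$. If $w$ realizes $\sigma$ and $\eta>0$ is small, then $\eta\mathbf 1-w\in W$ has strict sign $\sigma_e$ on the link belonging to each $e$. Taking coordinates in $W$, we obtain vectors $v_e,u_\sigma\in\mathbb R^k$ with

$$\sigma_e\langle u_\sigma,v_e\rangle>0\qquad\text{for all }e\text{ and }\sigma.\tag{4.1}$$

These finitely many strict inequalities survive a small perturbation of the $v_e$ into general position. By Forster's theorem, after transforming the $u_\sigma$ correspondingly, we may assume that the $v_e$ are unit vectors with $\sum_e v_ev_e^T=(m/k)I$.

Define

$$g_e(\sigma)=\frac km\sum_{e'}\langle v_e,v_{e'}\rangle\,\sigma_{e'}.$$

Then, for every $\sigma$,

$$\sum_e\bigl(\sigma_e-g_e(\sigma)\bigr)v_e=0.\tag{4.2}$$

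For uniformly random $\sigma$ the functions $\sigma_{e'}$ are orthonormal, so $\|g_e\|_2^2=k/m$. With $q=2\ln N$, the inequalities of Markov and Bonami give

$$\Pr(|g_e|\ge1)\le\bigl(q\sqrt{k/m}\bigr)^q\le(2/\sqrt{30})^q\le\exp(-q)=N^{-2}.$$

As $m<N^2$, some $\sigma$ has $|g_e(\sigma)|<1$ for all $e$. For this $\sigma$, (4.1) shows that every term of (4.2) has positive inner product with $u_\sigma$, a contradiction. □

Until the proof of Theorem 4.1 we assume

$$N^2>10^5\,k\ln^2N,\tag{4.3}$$

and we put

$$t=\left\lceil\frac{5400\,k\ln^2N}{N}\right\rceil,\qquad r=\lfloor n/t\rfloor,\qquad h=\lceil r/8\rceil .$$

Since $k\ge N$, we have $t\ge\max(18,\,9\ln N)$ and $t\le5401\,k\ln^2N/N$. By (4.3), $t<0.0541N$, while $n\ge0.45N$. Hence $r\ge8$, and so $n<(r+1)t\le9rt/8$. It follows that

$$rt>0.4N,\qquad ht^2\ge0.05\,Nt\ge270\,k\ln^2N.\tag{4.4}$$

We say that $w$ *separates* two disjoint sets of stations if it is positive on all links between them, in both directions, and nonpositive on all links within either set.

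**Lemma 4.2** *There are disjoint sets $P_1,\dots,P_r$, each of $t$ stations, with the following property. No single $w\in W$ separates $P_a$ from $P_{a'}$ for each of $h$ disjoint index pairs $\{a,a'\}$.*

**Proof:** Choose the sequence $P_1,\dots,P_r$ uniformly at random. Fix $h$ disjoint pairs $a_l<a'_l$, and condition on the unions $B_l=P_{a_l}\cup P_{a'_l}$. Let $B=\bigcup_l B_l$, so that $|B|=2th$. Let $H$ be the union of the complete graphs on the sets $B_l$, and let $\mathcal R\subseteq\{\pm1\}^B$ consist of the sign vectors realized on $H$ by members of $W$.

Consider any $T\subseteq B$ with $|T|\ge|B|/4=th/2$. By convexity and (4.4), the number of edges of $H$ within $T$ is

$$\sum_{l=1}^h\binom{|T\cap B_l|}{2}\ge\frac{ht(t-2)}8\ge\frac{ht^2}9\ge30\,k\ln^2N .$$

By Lemma 4.1, $\mathcal R$ does not project onto $\{\pm1\}^T$. The Sauer–Shelah bound and the entropy estimate for binomial sums now give

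$$|\mathcal R|\le\sum_{j\le|B|/4}\binom{|B|}j\le2^{0.82|B|}=2^{1.64\,th}.$$

Let $\sigma$ equal $+1$ on the sets $P_{a_l}$ and $-1$ on the sets $P_{a'_l}$. Conditionally, $\sigma$ is uniform on a set of $\binom{2t}{t}^h\ge(4^t/2t)^h$ vectors. If one $w\in W$ separates all $h$ pairs, then $\sigma\in\mathcal R$. This has probability at most $(2t\,2^{-0.36t})^h$.

There are at most $(r^2/2)^h$ choices of the pairs. The probability that the lemma's property fails is therefore at most

$$\bigl(tr^2\,2^{-0.36t}\bigr)^h\le\bigl(N^2\,2^{-0.36t}\bigr)^h<1,$$

where the last step uses $t\ge9\ln N$. □

Fix such sets. Let $S_a$ consist of the $2t$ cities in the stations of $P_a$, and let $w^a$ be a certificate for $S_a$.

The plain sum of the $w^a$ may separate some pairs, and discarding those pairs may cause others to become separated. We therefore lower the weights of the certificates until they are in equilibrium. The idea is similar to the reweighting of rows used by Cohen et al. [3] to control leverage scores.

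**Lemma 4.3** *There are $\lambda_1,\dots,\lambda_r\in[0,1]$ with $\sum_a\lambda_a>r/2$ such that $w=\sum_a\lambda_aw^a$ has the following property. Whenever $a\ne a'$ and $\lambda_a,\lambda_{a'}>0$, some link $e$ between $P_a$ and $P_{a'}$, in one direction or the other, has $w_e\le1/r$.*

**Proof:** Let $Q$ be the polytope of nonnegative vectors $\mu$, indexed by unordered pairs of distinct indices, with $\sum_{a'}\mu_{aa'}\le1$ for all $a$. For $\mu\in Q$ put

$$\lambda_a(\mu)=1-\sum_{a'}\mu_{aa'},\qquad w(\mu)=\sum_a\lambda_a(\mu)\,w^a,\qquad\phi_{aa'}(\mu)=\min_e w_e(\mu)-\frac1r .$$

The minimum is over the links between $P_a$ and $P_{a'}$ in both directions.

The map sending $\mu$ to the point of $Q$ nearest to $\mu+\phi(\mu)$ is continuous. By Brouwer's theorem it has a fixed point $\mu$, and this point maximizes the linear function $\nu\mapsto\phi(\mu)\cdot\nu$ over $Q$. Changing one coordinate at a time, we find:

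(a) if $\lambda_a,\lambda_{a'}>0$, then $\phi_{aa'}\le0$;

(b) if $\mu_{aa'}>0$, then $\phi_{aa'}\ge0$.

Statement (a) is the required property. It remains to bound $\sum_a\lambda_a$.

An arc within one of the sets $S_a$ crosses none of them, so $w(\mu)$ is nonpositive on it. Together with (b), this shows that $w(\mu)$ separates $P_a$ from $P_{a'}$ whenever $\mu_{aa'}>0$. By Lemma 4.2, a maximal matching in the support of $\mu$ has at most $h-1$ pairs. Its at most $2(h-1)$ indices meet every pair in the support, so the entries of $\mu$ sum to at most $2(h-1)$. Consequently

$$\sum_a\lambda_a\ge r-4(h-1)>r/2 .\qquad\square$$

These lemmas lead to our main theorem.

**Theorem 4.1** *Let $k\ge N$. For every law of motion, every relaxation $G$ of rank at most $k$ satisfies*

$$\rho(G)\ge10^{-5}\,\frac{N^2}{k\ln^2N}.$$

**Proof:** If (4.3) fails, the claim follows from $\rho(G)\ge1$. Assume (4.3), and take $\lambda$ and $w$ from Lemma 4.3. Call $S_a$ *active* if $\lambda_a>0$.

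By Rédei's theorem, the active sets can be ordered so that each is joined to the next by a link with $w_e\le1/r$. Links end at odd cities and start at even ones. Hence the points of arrival and departure in an active set are distinct, and we can join them by a path through all the cities of that set. This gives one path through all the active sets. Continue it through the remaining cities in any order, and close it to a tour $f$.

The arcs of $f$ are of three kinds.

- Arcs within an active set, and arcs between two remaining cities, cross no active set. On these $w_e\le0$.
- There are fewer than $r$ chosen links, and on these $w_e\le1/r$.
- If there are remaining cities, two arcs join them to the active sets. Each crosses one active set, so it has $w_e\le1$. Otherwise there is a single closing arc, and it has $w_e\le2$.

Thus $\sum_{e\in f}\max(w_e,0)\le3$. The vector $x(f)$ vanishes outside $f$ and has entries in $[0,\omega]$. Since each $w^a$ is a certificate,

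$$\gamma(G)\,\omega\sum_a\lambda_a\le w\cdot x(f)\le3\omega .$$

Therefore $\gamma(G)<6/r$. By Lemma 2.1 and (4.4),

$$\rho(G)>\frac r3>\frac{0.4N}{3t}\ge\frac{0.4\,N^2}{3\cdot5401\,k\ln^2N},$$

which exceeds the stated bound. □

**Corollary 4.1** *Let $\rho^*(N,k)$ be the infimum of $\rho(G)$ over all laws of motion and all relaxations of rank at most $k$. There is an absolute constant $C$ such that, for $3N\le k\le N^2$,*

$$10^{-5}\,\frac{N^2}{k\ln^2N}\le\rho^*(N,k)\le C\,\frac{N^2\ln N}{k}.$$

*The upper bound is achieved with the law of motion of [8] at $\epsilon=1/N$.*

**Proof:** The lower bound is Theorem 4.1. For the upper bound, put $s=\lfloor k/(C_1N\ln N)\rfloor$, which is at most $N/2$.

If $s\ge1$, the relaxation $G_s$ of Theorem 3.1 has rank at most $k$ and ratio at most $22C_1N^2\ln N/k$. If $s=0$, then $G(1/N)$ has rank at most $k$ and ratio at most $11N<11C_1N^2\ln N/k$. □

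**Remark 4.1** The lower bound uses only the convexity of the constraints, their rank, the inclusion $\mathbf 1\in W$, and the presence in $G$ of a point supported on each tour with entries at most $\omega$. It therefore also holds for the discounted embedding of [7], with or without the wedge constraints of [5], for every discount factor.

## 5. Practical Considerations

The exactness theorem of [8] calls for a small $\epsilon$. Proposition 3.1 shows that the bound supplied by the linear program behaves differently: its worst case is best when $\epsilon$ is of order $1/N$, and it deteriorates without limit as $\epsilon\to0$.

By Theorem 4.1, redesigning the perturbation cannot lead to a constant ratio unless the constraints have rank $\Omega(N^2/\ln^2N)$. The instances responsible are very simple. They consist of two clusters of cities, with distance zero within each cluster.

**Remarks:**

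1. Theorem 4.1 concerns a relaxation fixed in advance. It does not restrict cutting-plane methods that choose constraints after seeing the distances. It also says nothing about formulations whose auxiliary variables are tied to all the arc variables separately, since these have rank of order $N^2$.

2. The lower bound is proved for the scale factor $1/\omega$. The metric with all distances equal to one shows that no factor larger than $N$ is valid, so another scaling could gain at most $N\omega$. If every action is obeyed with probability at least $1-\epsilon$, then each frequency along a tour is at least $1-\epsilon$ times the preceding one, and so $N\omega\le(1-\epsilon)^{1-N}$. For $\epsilon=O(1/N)$ the choice of scaling therefore affects only the constant. For larger perturbations this estimate may be weak, and we claim nothing further about other scalings.

3. The relaxations of Theorem 3.1 serve to show that Theorem 4.1 is nearly sharp, and are not proposed for computation. We have not optimized the constants or closed the logarithmic gap in Corollary 4.1.
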